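\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large Only Direction-Preserving Tamings Make the\\ Subgradient Langevin Algorithm Accurate for All Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tamed subgradient Langevin algorithm of Lytras, Makras and Sabanis has a uniform and a coordinate-wise form, and the guarantee for the second needs an extra hypothesis. We ask which taming maps need none. Among all bounded continuous maps that equal the identity up to a quadratic error, we prove that they are exactly those which never change the direction of their argument. For any other map there is a smooth, strongly convex potential for which the invariant law of the algorithm escapes to infinity along a sequence of stepsizes $\lambda\to0$. We also determine when this failure appears. If subgradients grow like $|x|^p$, every taming is accurate in Wasserstein-2 distance for $\exp(c\lambda^{-1/p})$ iterations, and every taming that changes a direction can fail after $\exp(C\lambda^{-1/p})$ iterations. For coordinate-wise, block-wise and spectral taming, accuracy for all time is restored when the potential $u$ satisfies $\|\nabla^2u\|=o(u)$, whereas $\|\nabla^2u\|=O(u)$ does not suffice.
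\end{abstract}

\section{Introduction, Purpose and Scope}
A taming function is usually judged by two properties: it bounds the step, and it disappears as the stepsize tends to zero. Many maps have both. One may shrink the whole gradient at once, or treat each coordinate, each layer or each singular value separately. On a fixed time interval all these schemes approximate the same diffusion. This paper determines which of them also approximate its invariant measure.

Let $\pi_\beta\propto e^{-\beta u}$, where $u$ is semi-convex (A1) and $\mu$-strongly convex at infinity (A2), with subgradients $h$ growing at most like $|x|^p$ (A3). We study
\[
\theta^\lambda_{n+1}=\theta^\lambda_n-\lambda h_\lambda(\theta^\lambda_n)+\sqrt{2\lambda/\beta}\,\xi_{n+1},
\qquad
h_\lambda(x)=\mu x+\lambda^{-1/2}\,\Phi\bigl(\lambda^{1/2}(h(x)-\mu x)\bigr),
\]
where the \emph{profile} $\Phi$ is bounded and continuous, with $\Phi(y)=y+O(|y|^2)$. The choice $\Phi(y)=y/(1+|y|)$ gives the algorithm SG-TULAu of Lytras, Makras and Sabanis \cite{LMS}, and the same formula applied to each coordinate gives SG-TULAc. They prove an error bound of order $\lambda^{1/4}$, uniform in time, for the first scheme under A1--A3. For the second they also assume coordinate-wise dissipativity,
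\begin{equation}\label{CD}
x^{(i)}h^{(i)}(x)\ge\tfrac\mu2|x^{(i)}|^2-b\quad\text{for all $x$ and $i$}.\tag{CD}
\end{equation}
This is restrictive, since it fails for every Gaussian target with non-diagonal covariance. One might expect it to be a by-product of the proof, and hope that A1--A3 suffice for any reasonable profile. Our first result shows otherwise.

\medskip
\noindent\textbf{Theorem~\ref{thm1} (informal).}
\emph{The invariant law $\pi^\lambda$ of the scheme converges to $\pi_\beta$ for all potentials satisfying A1--A3 if and only if $\Phi(y)$ is always a non-negative multiple of $y$.}
\medskip

An arbitrarily small change of direction, on an arbitrarily small open set, is enough for failure. Along a sequence of stepsizes, all but an exponentially small part of the mass of $\pi^\lambda$ then lies at distance of order $\lambda^{-1/2}$ from the origin. The potential can be taken smooth and strongly convex with linearly growing gradient. The untamed algorithm converges for such potentials \cite{FH}, so the taming itself causes the failure. The next result identifies how long it takes to appear.

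\medskip
\noindent\textbf{Theorem~\ref{thm2} (informal).}
\emph{Under A1--A3, for every profile,}
\[
W_2\bigl(\mathcal L(\theta^\lambda_n),\pi_\beta\bigr)\le
\underbrace{C\lambda^{1/2}}_{\text{discretisation}}+\underbrace{Ce^{-c\lambda n}}_{\text{contraction}}
\qquad\text{\emph{as long as }}n\le\exp(c\lambda^{-1/p}).
\]
\emph{For every profile that changes a direction, this horizon is sharp up to the constant $c$.}
\medskip

Thus \eqref{CD} is not needed to reach a prescribed accuracy, although it cannot simply be deleted from a bound that is uniform in time. Theorem~\ref{thm3} supplies an alternative to it, the rotation-invariant condition $\|\nabla^2u\|=o(u)$, and shows that this too is sharp. Table~\ref{tab} summarises the comparison. Unlike \cite{LMS}, we start from a deterministic point and do not track the dependence of the constants on $d$ and $\beta$.

\begin{table}[h]
\centering\small
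\begin{tabular}{lllll}
\hline
\textbf{Work}&\textbf{Profile}&\textbf{Hypotheses}&\textbf{Iterations}&\textbf{$W_2$ rate}\\
\hline
\cite{LMS}&uniform&A1--A3&all&$\lambda^{1/4}$\\
\cite{LMS}&coordinate-wise&A1--A3, \eqref{CD}&all&$\lambda^{1/4}$\\
\hline
Theorem~\ref{thm1}&direction-preserving, and no other&A1--A3&all&$\lambda^{1/2}$\\
Theorem~\ref{thm2}&any&A1--A3&$\exp(c\lambda^{-1/p})$, sharp&$\lambda^{1/2}$\\
Theorem~\ref{thm3}&any descent profile&A1--A4&all&$\lambda^{1/2}$\\
\hline
\end{tabular}
\caption{Guarantees for tamed subgradient Langevin schemes.}\label{tab}
\end{table}

\section{Literature Review}
\subsection{Algorithms for Superlinear Drift}
Tamed Euler schemes originate in \cite{HJK,Sab} and were brought to sampling in \cite{BDMS}, whose experiments favour the coordinate-wise form. That paper states an ergodicity result for coordinate-wise taming without any coordinate-wise hypothesis; Section~\ref{sec:tulac} gives a counterexample. The two maps used in \cite{LMS} appear in \cite{JMS}, which assumes a form of \eqref{CD} and also mentions block-wise taming. Coordinate-wise taming is combined with a high-order regulariser in \cite{LimS}. Rates for particular tamings under functional inequalities are obtained in \cite{LS,LN}, and the dependence of tamed schemes on the time horizon is studied in \cite{Bre,ACO}. Schemes that precondition a momentum variable, such as \cite{MS}, lie outside our class. These works give sufficient conditions for chosen schemes. We know of no earlier necessary and sufficient condition on the taming map.

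\subsection{Algorithms for Non-Smooth Potentials}
Without taming, subgradient Langevin schemes are analysed by energy arguments in \cite{DMM,FH}, and \cite{FH} reaches order $\lambda^{1/2}$ under strong convexity and linear growth. Our discretisation estimate uses the same idea of telescoping an energy, which is classical for gradient flows \cite{NSV}, inside the restart argument of \cite{LMS}.

The closest negative results come from optimisation. Karimireddy et al.\ \cite{KRSJ} show that sign subgradient descent can stall in a V-shaped valley, and this is extended to Muon in \cite{PKCGG,LLZ}. We borrow the valley from them. Ours has one steep and one shallow side, so that occasional large gradients alternate with frequent small ones, as in the counterexample to Adam in \cite{RKK}. The resulting motion is a sliding mode in the sense of \cite{Fil}. The methods in those counterexamples distort the gradient at every stepsize. Here the distortion vanishes locally uniformly as $\lambda\to0$, the noise is non-degenerate, and the chain is ergodic. One must therefore show that the valley captures almost all of the invariant mass, and do so for an arbitrary profile.

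\section{Notation}
We write $|\cdot|$ and $\ip\cdot\cdot$ for the Euclidean norm and inner product, $\|\cdot\|$ for the operator norm, $t_+=\max\{t,0\}$, $\mathcal L(X)$ for the law of $X$, and $W_2$ for the Wasserstein distance of order two. The dimension $d$ and the numbers $\mu,\beta>0$ are fixed. Stepsizes satisfy $\lambda\le\min\{1,1/(4\mu)\}$, and we abbreviate
\[
\sigma=\sqrt{2/\beta},\qquad G=\lambda^{-1/2},\qquad r=1-\lambda\mu\in[3/4,1).
\]
Positive constants $c,C$ may change between lines. They may depend on $u,\Phi,d,\mu,\beta$ and the initial point, but never on $\lambda$ or $n$. ``For small $\lambda$'' means for all $\lambda$ below a constant of this kind.

\section{The Algorithm}
\begin{definition}
A \emph{taming profile} is a continuous map $\Phi:\R^d\to\R^d$ such that, for some $M\ge1$ and all $y$,
\[
|\Phi(y)|\le M\min\{1,|y|\},\qquad|\Phi(y)-y|\le M|y|^2.
\]
It is \emph{direction-preserving} if $\Phi(y)\in\{ty:t\ge0\}$ for all $y$. It is a \emph{descent profile} if $M$ can be chosen so that also $|\Phi(y)|^2\le M\ip y{\Phi(y)}$ for all $y$.
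\end{definition}

Uniform taming $y/(1+|y|)$ and norm clipping $y/\max\{1,|y|\}$ are direction-preserving. The coordinate-wise map
\[
\Phi_c(y)=\Bigl(\frac{y^{(i)}}{1+|y^{(i)}|}\Bigr)_{i\le d}
\]
is a descent profile, but is not direction-preserving when $d\ge2$. The same is true of coordinate-wise clipping, of block-wise taming with at least two blocks, and of spectral taming, which applies $s\mapsto s/(1+s)$ to the singular values of a matrix with at least two rows and two columns.

Let $h$ be a Borel selection of $\partial u$, and set
\[
v(x)=u(x)-\tfrac\mu2|x|^2,\qquad g(x)=h(x)-\mu x,\qquad T_\lambda(x)=G\,\Phi(g(x)/G),\qquad h_\lambda(x)=\mu x+T_\lambda(x).
\]
By definition,
\begin{equation}\label{T}
|T_\lambda|\le M\min\{G,|g|\},\qquad|T_\lambda-g|\le M\lambda^{1/2}|g|^2.
\end{equation}
Given $\theta_0\in\R^d$ and independent standard Gaussian vectors $\xi_n$, the iterates $\theta_n=\theta_n^\lambda$ are
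\begin{equation}\label{scheme}
\theta_{n+1}=\theta_n-\lambda h_\lambda(\theta_n)+\sigma\sqrt\lambda\,\xi_{n+1}
=r\theta_n-\sqrt\lambda\,\Phi\bigl(g(\theta_n)/G\bigr)+\sigma\sqrt\lambda\,\xi_{n+1}.
\end{equation}
We denote their transition kernel by $Q$. By Lemma~\ref{lem:apriori} it has a unique invariant law $\pi^\lambda$.

\section{Assumptions \& Consequences}
The first three assumptions are those of \cite{LMS}.

\begin{assumption}[A1]
For some $L\ge0$, the function $u+\frac L2|\cdot|^2$ is convex.
\end{assumption}
\begin{assumption}[A2]
For some $R\ge0$, one has $\ip{h(x)-h(y)}{x-y}\ge\mu|x-y|^2$ whenever $|x-y|\ge R$.
\end{assumption}
\begin{assumption}[A3]
For some $m,K>0$ and $p\ge1$, one has $|h(x)|\le m+K|x|^p$ on $\R^d$.
\end{assumption}

A2 and A3 are required of every selection $h$. By A3, $|g(x)|\le K_1(1+|x|)^p$ with $K_1=m+K+\mu$. Among the main results, only Theorem~\ref{thm3} uses the next assumption.

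\begin{assumption}[A4]
One can write $u=u_0+u_1$, where $u_1$ is globally Lipschitz, $u_0\in C^2$, and $\|\nabla^2u_0(x)\|=o(u_0(x))$ as $|x|\to\infty$.
\end{assumption}

The following lemma says that $v$ behaves like a convex function up to an additive constant. Its second inequality is the counterpart of a standard bound on convex conjugates, and is the source of the exponent $1/p$.

\begin{lemma}\label{lem:coerc}
Under A1--A3 there are $c_0,C>0$ such that, for all $x,z\in\R^d$,
\begin{align}
v(z)&\ge v(x)+\ip{g(x)}{z-x}-C,\label{conv}\\
\ip x{g(x)}&\ge c_0|g(x)|^{1+1/p}-C(1+|x|).\label{coerc}
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{pf:coerc}.\end{proof}

\section{Main Results}
The two behaviours to be distinguished are accuracy,
\begin{equation}\label{acc}
W_2\bigl(\mathcal L(\theta_n^\lambda),\pi_\beta\bigr)\le C\bigl(\lambda^{1/2}+e^{-c\lambda n}\bigr),
\end{equation}
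and escape of the invariant law,
\begin{equation}\label{esc}
\pi^\lambda\bigl(|x|\le\rho\lambda^{-1/2}\bigr)\le e^{-\rho/\lambda}.
\end{equation}

\begin{theorem}\label{thm1}
For a taming profile $\Phi$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Phi$ is direction-preserving.
\item[(ii)] For every $u$ satisfying A1--A3 and every $\theta_0$, \eqref{acc} holds for small $\lambda$ and all $n$.
\item[(iii)] For every $\mu$-strongly convex $u\in C^\infty$ with $|\nabla u(x)|=O(|x|)$ and $\|\nabla^2u(x)\|=O(|x|^2)$ at infinity, $\pi^\lambda\to\pi_\beta$ weakly as $\lambda\to0$.
\end{enumerate}
If (i) fails, there are a potential as in (iii), a number $\rho>0$ and stepsizes $\lambda_k\to0$ at which \eqref{esc} holds.
\end{theorem}

\begin{theorem}\label{thm2}
Let $\Phi$ be a taming profile and let $p\ge1$.
\begin{enumerate}
\item[(a)] Under A1--A3, for every $\theta_0$, \eqref{acc} holds for small $\lambda$ and all $n\le\exp(c\lambda^{-1/p})$.
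\item[(b)] If $\Phi$ is not direction-preserving, there are a $\mu$-strongly convex $u$ satisfying A3 with exponent $p$, constants $\rho,C>0$ and stepsizes $\lambda_k\to0$ such that, for every $\theta_0$ and all large $k$,
\[
\PP\bigl(|\theta_n^{\lambda_k}|\le\rho\lambda_k^{-1/2}\bigr)\le e^{-\rho/\lambda_k}
\qquad\text{for all }n\ge\exp\bigl(C\lambda_k^{-1/p}\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
Under A1--A3 and for every taming profile, accuracy $\epsilon$ in $W_2$ is reached with $\lambda$ of order $\epsilon^2$ and $O(\epsilon^{-2}\log(1/\epsilon))$ iterations, as $\epsilon\to0$. This includes SG-TULAc without \eqref{CD}.
\end{corollary}

Indeed, this number of iterations lies within the horizon of Theorem~\ref{thm2}(a) when $\epsilon$ is small.

\begin{theorem}\label{thm3}
Let $\Phi$ be a descent profile. Under A1--A4, for every $\theta_0$, \eqref{acc} holds for small $\lambda$ and all $n$. If $\Phi$ is not direction-preserving, this becomes false when $o(u_0)$ is replaced by $O(u_0)$ in A4.
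\end{theorem}

The three theorems are proved in Appendix~\ref{pf:main}.

\begin{remark}
The obstruction in Theorem~\ref{thm1} can be avoided by letting the taming depend on the position. Given any profile, add to $T_\lambda(x)$, for $x\ne0$, the vector
\[
\bigl(\min\{0,\ip x{g(x)}\}-\ip x{T_\lambda(x)}\bigr)_+\,\frac x{|x|^2}.
\]
Its norm is at most $\min\{|T_\lambda|,|T_\lambda-g|\}$, so the corrected map $\widetilde T_\lambda$ satisfies \eqref{T} with $2M$ in place of $M$. Also $\ip x{\widetilde T_\lambda}\ge\min\{0,\ip xg\}$, so \eqref{coerc} gives the dissipativity bound \eqref{diss} on all of $\R^d$. The proofs of Lemmas~\ref{lem:apriori}, \ref{lem:mom} and~\ref{lem:disc} use nothing else about the taming. The corrected scheme therefore satisfies \eqref{acc} for all $n$ under A1--A3, at an extra cost of $O(d)$ operations per step.
\end{remark}

\section{Proof Strategy}
\begin{enumerate}
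\item Taming changes $\ip x{h(x)}$ by at most $M\sqrt\lambda\,|x||g|^2$. The term $|g|^{1+1/p}$ in \eqref{coerc} absorbs this on a ball of radius $c\lambda^{-1/(2p)}$. Leaving that ball takes $\exp(c\lambda^{-1/p})$ steps, and until then all moments are bounded.
\item A direction-preserving profile is dissipative everywhere. Under A4, a Lyapunov function built from $u_0$ returns the chain quickly from any excursion. In both cases the moments are bounded for all time.
\item Moment bounds and contraction of the diffusion imply \eqref{acc}.
\item If $\Phi$ changes a direction, we find vectors $a_1,a_2$ and a unit vector $\ell$ such that $\max_i\ip{a_i}x\ge\varepsilon\ip\ell x$, and yet both tamed steps $-\Phi(a_i)$ increase $\ip\ell x$. The chain therefore climbs a valley whose two faces have gradients $Ga_1$ and $Ga_2$.
\item A3 allows such a valley to begin at distance $w=\rho G^{1/p}$. The chain reaches it with probability at least $e^{-Cw^2}$ per attempt. It is then carried to a distance of order $G$, from which the probability of return is of order $e^{-cG^2}$. For small $\rho$ the second quantity is far smaller. Adding valleys at widely separated scales gives a single potential for a whole sequence of stepsizes.
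\end{enumerate}

\section{Examples}
In the first two examples $d=3$, $s(x)=x^{(1)}+x^{(2)}+x^{(3)}$, and
\[
b_1=(3,-1,-1),\qquad b_2=(-1,3,-1),\qquad b_3=(-1,-1,3),\qquad\psi(x)=\max_{1\le i\le3}\ip{b_i}x.
\]
Averaging the three forms gives $\psi\ge s/3$, while the signs of the entries of each $b_i$ add up to $-1$.

\subsection{SG-TULAc at Every Small Stepsize}
For a general profile we prove escape only along a sequence of stepsizes. For SG-TULAc it can occur at all small stepsizes.

\begin{proposition}
Let $p>1$, $\Phi=\Phi_c$ and $u(x)=\frac\mu2|x|^2+\frac1{p+1}\psi(x)_+^{p+1}$. Then $u$ is $\mu$-strongly convex and satisfies A3, and there is $\rho>0$ such that \eqref{esc} holds for all small $\lambda$.
\end{proposition}
\begin{proof}
Convexity and growth are immediate. Let $\ell=(1,1,1)/\sqrt3$ and $w=\sqrt3\,G^{1/p}$, and let $S$ be the null set on which two coordinates coincide. If $x\notin S$ and $\ip\ell x>w$, then $g(x)/G=tb_i$ for some $i$, where $t=\psi(x)^p/G\ge1$. Hence
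\[
\sqrt3\,\ip\ell{\Phi_c(g(x)/G)}=\frac{3t}{1+3t}-\frac{2t}{1+t}\le-\frac14,
\]
because the middle expression decreases on $[1,\infty)$. Since $w=o(G)$, Lemma~\ref{lem:esc}(a) applies with $\kappa=1/(4\sqrt3)$.
\end{proof}

\subsection{Transience of TULAc}\label{sec:tulac}
The untamed term $\mu x$ is what keeps \eqref{scheme} ergodic. The original coordinate-wise algorithm of \cite{BDMS},
\begin{equation}\label{tulac}
X_{n+1}=X_n-\Phi_c(\lambda\nabla u(X_n))+\sqrt{2\lambda}\,\xi_{n+1},
\end{equation}
has no such term. Put $b_0=(-1,-1,-1)$ and
\[
u(x)=\tfrac12|x|^2+\log\sum_{i=0}^3\exp\bigl(\ip{b_i}x_+^4\bigr).
\]
This potential is strongly convex and $C^3$, with $|\nabla u|\le C(1+|x|^3)$ and $\|\nabla^2u\|\le C(1+|x|^6)$. The vectors $b_0,\dots,b_3$ span $\R^3$ and add up to zero, so $\ip x{\nabla u(x)}\ge u(x)-u(0)\ge c|x|^4-C$. Thus hypotheses H1--H3 of \cite{BDMS} hold.

\begin{proposition}\label{prop:tulac}
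For this potential and every $\lambda>0$, the chain \eqref{tulac} has no invariant probability measure.
\end{proposition}
\begin{proof}
Let $S=\bigcup_{i\ne j}\{|x^{(i)}-x^{(j)}|\le\eta\}$, with $\eta>0$ so small that each step lands in $S$ with conditional probability at most $1/100$. Suppose that $s(x)\ge|x|/4$ and $x\notin S$. Then $\psi(x)=\ip{b_i}x\ge|x|/12$ for one $i\in\{1,2,3\}$, the other two forms are at most $\psi(x)-4\eta$, and $\ip{b_0}x\le0$. Hence $\nabla u(x)=4\psi(x)^3(b_i+o(1))$ and $s(\Phi_c(\lambda\nabla u(x)))\to-1$, uniformly over such $x$ as $|x|\to\infty$. For some $R_0$, therefore,
\[
-s\bigl(\Phi_c(\lambda\nabla u(x))\bigr)\ge\tfrac34-4\cdot\one_S(x)\qquad\text{whenever }s(x)\ge|x|/4\text{ and }|x|\ge R_0.
\]
By the Azuma--Hoeffding inequality, Gaussian tail bounds and a union bound over $n$, there is $t\ge R_0$ such that, from any starting point, with probability at least $1/2$,
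\[
4\sum_{j<n}\one_S(X_j)+\sqrt{6\lambda}\,|\xi_1+\dots+\xi_n|\le t+n/4\qquad\text{for all }n.
\]
Start from $X_0=(t,t,t)$. On this event, induction gives $s(X_n)\ge2t+n/2$ and $|X_n|\le3t+2n$, since these two bounds imply $s(X_n)\ge|X_n|/4$ and $|X_n|\ge R_0$. So $|X_n|\to\infty$ with probability at least $1/2$. All transition probabilities are mutually equivalent. If an invariant probability measure existed, Doob's theorem \cite{KS} would make $\mathcal L(X_n)$ converge to it in total variation, a contradiction.
\end{proof}

It follows that Lemma~2 of \cite{BDMS} does not hold for the coordinate-wise map, since together with Proposition~3 there it would give geometric ergodicity. The proof of that lemma replaces the separate denominators by their maximum, which need not give a lower bound when some $x^{(i)}\partial_iu(x)$ is negative. The results of \cite{BDMS} for uniform taming, and those stated under its abstract drift condition, are unaffected.

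\subsection{Correlated Gaussians and Phase Retrieval}
A non-degenerate Gaussian target satisfies A1--A4 when $\mu$ is at most the least eigenvalue of $\nabla^2u$. The sparse phase retrieval potential of \cite[Section~8.2]{LMS} satisfies A1--A3 on the measurement event considered there. On that event its smooth part is a quartic polynomial with $u_0\ge c|x|^4-C$, and its $\ell_1$ penalty is Lipschitz, so A4 holds as well. In both cases Theorem~\ref{thm3} shows that SG-TULAc is accurate uniformly in time.

\appendix
\section{Well Posedness}
Set $\Lambda=2+M/\mu$ and $c_1=\mu/(8\sigma^2)$.

\begin{lemma}\label{lem:apriori}
For every Borel map $g$, the chain \eqref{scheme} has a unique invariant law $\pi^\lambda$, and $\mathcal L(\theta_n)\to\pi^\lambda$ in total variation and in $W_2$. If $|\theta_0|\le G$ and $\lambda$ is below a threshold depending only on $d,\mu,\beta$, then for all $n$ and $q\ge1$,
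\begin{equation}\label{apriori}
\E|\theta_n|^q\le C_qG^q,\qquad\PP(|\theta_n|>\Lambda G)\le e^{-c_1/\lambda},\qquad\pi^\lambda(|x|>\Lambda G)\le e^{-c_1/\lambda}.
\end{equation}
\end{lemma}
\begin{proof}
Iterating \eqref{scheme} gives $|\theta_n|\le|\theta_0|+MG/\mu+|\Xi_n|$, where $\Xi_n$ is an isotropic centred Gaussian vector with coordinate variance at most $\sigma^2\lambda/(1-r)=\sigma^2/\mu$. Since $\E e^{2c_1|\Xi_n|^2}\le2^{d/2}$, the first two bounds follow. Moreover $\E|\theta_1|\le r|\theta_0|+C$, and the Gaussian laws $Q(x,\cdot)$ have a common minorant as $x$ ranges over any ball. Harris' theorem \cite{HM} gives $\pi^\lambda$ and convergence in total variation, hence the third bound. Bounded fourth moments give convergence in $W_2$.
\end{proof}

\section{Taming Properties}
\begin{lemma}\label{lem:diss}
Under A1--A3 there are $b,c>0$ such that, for small $\lambda$,
\begin{equation}\label{diss}
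\ip x{h_\lambda(x)}\ge\tfrac\mu2|x|^2-b
\end{equation}
whenever $|x|\le R_\lambda:=c\lambda^{-1/(2p)}$. If $\Phi$ is direction-preserving, \eqref{diss} holds for all $x$.
\end{lemma}
\begin{proof}
By \eqref{T} and the growth of $g$,
\[
|\ip x{T_\lambda-g}|\le M\sqrt\lambda\,|x||g|^2\le MK_1^{1-1/p}\sqrt\lambda\,(1+|x|)^p\,|g|^{1+1/p}.
\]
For $|x|\le R_\lambda$, with $c$ and $\lambda$ small, this is at most $c_0|g|^{1+1/p}$. Then \eqref{coerc} gives $\ip x{T_\lambda}\ge-C(1+|x|)$, which implies \eqref{diss}. If $\Phi$ is direction-preserving, then $T_\lambda(x)=tg(x)$ with $t\in[0,M]$, and \eqref{coerc} gives a bound of the same form everywhere.
\end{proof}

\begin{lemma}\label{lem:wedge}
If $\Phi$ is not direction-preserving, there are a unit vector $\ell$, distinct non-zero vectors $a_1,a_2$ and numbers $\varepsilon>0$, $\kappa\in(0,M]$ such that
\[
\max_{i=1,2}\ip{a_i}x\ge\varepsilon\ip\ell x\quad\text{for all }x,\qquad\qquad\max_{i=1,2}\ip\ell{\Phi(a_i)}\le-2\kappa.
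\]
\end{lemma}
\begin{proof}
Choose $a_1$ such that $\Phi(a_1)$ is not a non-negative multiple of $a_1$. Both vectors are then non-zero. Let $\ell$ be the unit vector in the direction of $a_1/|a_1|-\Phi(a_1)/|\Phi(a_1)|$, so that $\ip\ell{a_1}>0>\ip\ell{\Phi(a_1)}$. Put $t=\ip\ell{a_1}/2$ and $a_2=\delta(t\ell-a_1)$. Then $\ip\ell{a_2}=-\delta t$, and for small $\delta>0$,
\[
\ip\ell{\Phi(a_2)}\le-\delta t+M\delta^2|t\ell-a_1|^2<0.
\]
Finally, the convex combination $(\delta a_1+a_2)/(1+\delta)$ equals $\varepsilon\ell$ with $\varepsilon=\delta t/(1+\delta)$.
\end{proof}

\section{Moment Estimates}
\begin{lemma}\label{lem:mom}
Assume A1--A3. For small $\lambda$ and every $q\ge1$, one has $\E|\theta_n|^q\le C_q$ for all $n\le\exp(c\lambda^{-1/p})$, uniformly over $\theta_0$ in a given compact set. If \eqref{diss} holds on $\R^d$, the bound holds for all $n$.
\end{lemma}

\begin{lemma}\label{lem:mom2}
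Assume A1--A4 and let $\Phi$ be a descent profile. For small $\lambda$ and every $q\ge1$, one has $\E|\theta_n|^q\le C_q$ for all $n$.
\end{lemma}

The proofs are in Appendices~\ref{pf:mom} and~\ref{pf:mom2}.

\section{Contraction \& Discretization Error Estimates}
We use the following facts from \cite[Propositions 1, 3 and 5]{LMS}; the contraction for smooth potentials is due to \cite{Wang}. Under A1--A3, the equation $dZ_t=-h(Z_t)\,dt+\sigma\,dB_t$ has a unique strong solution for every initial law $\nu$ with finite moments, and $\pi_\beta$ is its invariant law. Its semigroup satisfies
\begin{equation}\label{contr}
W_2(\nu P_t,\pi_\beta)\le C_we^{-C_rt}\,W_2(\nu,\pi_\beta),\qquad t\ge0,
\end{equation}
for some $C_w\ge1$ and $C_r>0$ independent of $\nu$. The values of these constants are not needed.

\begin{lemma}\label{lem:disc}
Assume A1--A3. Let $N_\lambda\le\infty$, and suppose that $\sup_{n\le N_\lambda}\E|\theta_n|^q\le C_q$ for small $\lambda$ and every $q\ge1$. Then \eqref{acc} holds for small $\lambda$ and all $n\le N_\lambda$.
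\end{lemma}
\begin{proof}See Appendix~\ref{pf:disc}.\end{proof}

\section{Escape Estimates}
The exceptional set $S$ in the next lemma is what allows the kinks of a valley to be smoothed.

\begin{lemma}\label{lem:esc}
Let $\kappa\in(0,M]$. There are $\rho,\eta_0,C_*>0$ depending only on $\kappa,M,\mu,\beta$, and $\lambda_*>0$ depending also on $d$, with the following property. Let $\lambda\le\lambda_*$, let $\ell$ be a unit vector, let $w\in[1,\rho G]$, and let $S$ be a Borel set such that
\begin{enumerate}
\item[(E1)] $\PP(z+\sigma\sqrt\lambda\,\xi_1\in S)\le\eta_0$ for every $z\in\R^d$;
\item[(E2)] $\ip\ell{\Phi(g(x)/G)}\le-\kappa$ whenever $|x|\le\Lambda G$, $\ip\ell x>w$ and $x\notin S$.
\end{enumerate}
Then the following hold.
\begin{enumerate}
\item[(a)] The invariant law satisfies \eqref{esc}.
\item[(b)] If also $\ip\ell{\Phi(g(x)/G)}\le w/G$ for almost every $x$ with $|x|\le\Lambda G$, and $|\theta_0|\le G$, then
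\[
\PP\bigl(\ip\ell{\theta_n}\le\rho G\bigr)\le e^{-\rho/\lambda}\qquad\text{for all }n\ge\lambda^{-4}e^{C_*w^2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{pf:esc}.\end{proof}

\section{Postponed Proofs}
\subsection{Proof of Lemma~\ref{lem:coerc}}\label{pf:coerc}
Since $v$ is semi-convex, the fundamental theorem of calculus holds on every segment with any selection of subgradients. Thus
\[
v(z)-v(x)-\ip{g(x)}{z-x}=\int_0^1\ip{g(x+t(z-x))-g(x)}{z-x}\,dt.
\]
The integrand is non-negative when $t|z-x|\ge R$, by A2, and is always at least $-(L+\mu)t|z-x|^2$, by A1. This proves \eqref{conv} with $C=(L+\mu)R^2/2$.

Applying \eqref{conv} with base point $0$ gives $v(x)\ge v(0)-m|x|-C$. The growth of $g$ gives $v(z)\le v(0)+2^pK_1(1+|z|^{p+1})$. Inserting both into \eqref{conv},
\[
\ip x{g(x)}\ge\ip z{g(x)}-2^pK_1|z|^{p+1}-C(1+|x|).
\]
Take $z$ in the direction of $g(x)$ with $2^{p+1}K_1|z|^p=|g(x)|$. This gives \eqref{coerc} with $c_0=\frac12(2^{p+1}K_1)^{-1/p}$.\qed

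\subsection{Proof of Lemma~\ref{lem:mom}}\label{pf:mom}
Let $V(x)=e^{c_1|x|^2}$. Where \eqref{diss} holds, \eqref{T} and $\lambda\mu\le1/4$ give
\[
|x-\lambda h_\lambda(x)|^2\le(1-\lambda\mu/2)|x|^2+2\lambda(b+M^2).
\]
Since $2c_1\sigma^2=\mu/4$, a Gaussian integral yields, at such points,
\[
QV(x)=(1-\lambda\mu/4)^{-d/2}\exp\Bigl(\frac{c_1|x-\lambda h_\lambda(x)|^2}{1-\lambda\mu/4}\Bigr)
\le V(x)\,e^{\lambda(C-c_1\mu|x|^2/4)}\le e^{-\lambda}V(x)+C\lambda.
\]
If this holds everywhere, then $\sup_n\E V(\theta_n)\le C$ and we are done.

In general, let $\tau=\min\{n:|\theta_n|>R_\lambda\}$. By Lemma~\ref{lem:diss},
\[
\E[V(\theta_{n+1});\tau\ge n+1]\le e^{-\lambda}\E[V(\theta_n);\tau\ge n]+C\lambda,
\]
so $\E[V(\theta_n);\tau\ge n]\le C$ for all $n$. In particular $\PP(\tau=j)\le Ce^{-c_1R_\lambda^2}$ for every $j$. By the Cauchy--Schwarz inequality and \eqref{apriori},
\[
\E|\theta_n|^q\le C_q+C_qG^q\bigl(ne^{-c_1R_\lambda^2}\bigr)^{1/2}.
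\]
This is bounded uniformly in $\lambda$ for $n\le e^{c_1R_\lambda^2/2}$, which is the stated horizon.\qed

\subsection{Proof of Lemma~\ref{lem:mom2}}\label{pf:mom2}
\emph{Step 1: a Lyapunov function.} Put $v_0=u_0-\frac\mu2|\cdot|^2$. Since $u_1$ is Lipschitz, $|g-\nabla v_0|\le C$ and $|v-v_0|\le C(1+|x|)$. From \eqref{conv} and the descent property $|T_\lambda|^2\le M\ip g{T_\lambda}$ we obtain
\[
v_0\ge-C(1+|x|),\qquad\ip x{\nabla v_0}\ge v_0-C(1+|x|),\qquad\ip{\nabla v_0}{T_\lambda}\ge\frac{|T_\lambda|^2}{2M}-C.
\]
Let $U=C_U+|x|^2+(4M/\mu)v_0$, with $C_U$ so large that $U\ge1+|x|^2/2$. Using $2\ip x{T_\lambda}\ge-\frac\mu2|x|^2-\frac2\mu|T_\lambda|^2$, the terms in $|T_\lambda|^2$ cancel and
\begin{equation}\label{driftU}
\ip{\nabla U}{h_\lambda}\ge\tfrac32\mu|x|^2+4Mv_0-C(1+|x|)\ge\mu U-C.
\end{equation}

\emph{Step 2: the Taylor remainder.} As $u_0\le CU$, A4 gives $\|\nabla^2U\|\le\epsilon U+C_\epsilon$ for every $\epsilon>0$. In particular $\|\nabla^2U\|\le A^2U$ for some $A>0$. Let $f$ be the restriction of $U$ to a line, parametrised at unit speed. Then $(f'+Af)'\le A(f'+Af)$. If $f'(0)+Af(0)$ were negative, $f'$ would stay below this negative number on $[0,\infty)$, contradicting $f\ge1$. Hence $|\nabla U|\le AU$, and $U(x+z)\le e^{A|z|}U(x)$ for all $x,z$.

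From a point with $|x|\le\Lambda G$, one step of the chain has length at most $\sqrt\lambda(C+\sigma|\xi_1|)$. Taylor's formula and \eqref{driftU} therefore give
\[
QU(x)\le(1-\lambda\mu+C\epsilon\lambda)U(x)+C_\epsilon'\lambda,
\]
with $C$ independent of $\epsilon$. Taking $\epsilon$ small, we find a compact set $\mathcal K$, independent of $\lambda$, such that $QU\le(1-\lambda\mu/2)U$ on $\{|x|\le\Lambda G\}\setminus\mathcal K$.

\emph{Step 3: returns to $\mathcal K$.} Let $N=\lceil\lambda^{-2}\rceil$. For $n\le N$, Lemma~\ref{lem:mom} applies. For $n>N$, Step 2, the bound $U\ge1$ and \eqref{apriori} show that the chain avoids $\mathcal K$ at all times $n-N,\dots,n$ with probability at most
\[
(N+1)e^{-c_1/\lambda}+(1-\lambda\mu/2)^N\sup_{|x|\le\Lambda G}U(x)\le e^{-c/\lambda}.
\]
Here we used that $U$ grows polynomially. This event contributes at most $C_qG^qe^{-c/(2\lambda)}$ to $\E|\theta_n|^q$. On its complement, apply the Markov property at the first visit to $\mathcal K$ in this window, and then Lemma~\ref{lem:mom} over the remaining steps, of which there are at most $N$.\qed

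\subsection{Proof of Lemma~\ref{lem:disc}}\label{pf:disc}
Let $f=u+\frac L2|\cdot|^2$ and $k(x)=h(x)+Lx$. By A1, the Bregman divergence $D(y,x)=f(y)-f(x)-\ip{k(x)}{y-x}$ is non-negative, so
\begin{equation}\label{three}
\ip{y-z}{k(z)-k(x)}=D(y,x)-D(y,z)-D(z,x)\le D(y,x).
\end{equation}
Put $t_j=j\lambda$ and $n_0=\lceil(1+\log C_w)/(C_r\lambda)\rceil$, and fix $n$ with $n+n_0\le N_\lambda$. Realise the noise as Brownian increments, and define
\[
\vartheta_t=\theta_j-(t-t_j)h_\lambda(\theta_j)+\sigma(B_t-B_{t_j}),\qquad t\in[t_j,t_{j+1}].
\]
Let $Z$ solve the Langevin equation from $Z_{t_n}=\theta_n$ with the same Brownian motion, and set $\Delta_t=\vartheta_t-Z_t$. For almost every $t\in[t_j,t_{j+1}]$, with $n\le j<n+n_0$, \eqref{three} and \eqref{T} give
\begin{align}
\frac d{dt}|\Delta_t|^2
&=2\ip{\Delta_t}{k(Z_t)-k(\theta_j)}-2L\ip{\Delta_t}{Z_t-\theta_j}+2\ip{\Delta_t}{h(\theta_j)-h_\lambda(\theta_j)}\nonumber\\
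&\le(3L+1)|\Delta_t|^2+2D(\vartheta_t,\theta_j)+L|\vartheta_t-\theta_j|^2+M^2\lambda|g(\theta_j)|^4.\label{gron}
\end{align}
All moments of $\theta_j$ and $\vartheta_t$ are bounded, and $|h_\lambda|+|k|\le C(1+|x|)^p$. The last two terms of \eqref{gron} thus have expectation at most $C\lambda$. Since Brownian increments are centred and independent of the past,
\begin{align*}
\E D(\vartheta_t,\theta_j)&=\E f(\vartheta_t)-\E f(\theta_j)+(t-t_j)\,\E\ip{k(\theta_j)}{h_\lambda(\theta_j)},\\
0\le\E D(\theta_{j+1},\vartheta_t)&=\E f(\theta_{j+1})-\E f(\vartheta_t)+(t_{j+1}-t)\,\E\ip{k(\vartheta_t)}{h_\lambda(\theta_j)}.
\end{align*}
Adding these gives $\E D(\vartheta_t,\theta_j)\le\E f(\theta_{j+1})-\E f(\theta_j)+C\lambda$, which telescopes in $j$. Apply Gr\"onwall's inequality pathwise to \eqref{gron}, whose forcing terms are non-negative, and take expectations. As $n_0\lambda\le C$,
\[
\E|\Delta_{t_{n+n_0}}|^2\le C\lambda\bigl(|\E f(\theta_{n+n_0})-\E f(\theta_n)|+n_0\lambda\bigr)\le C\lambda.
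\]
Write $\mathcal E_n=W_2(\mathcal L(\theta_n),\pi_\beta)$. By \eqref{contr} and the choice of $n_0$, $\mathcal E_{n+n_0}\le C\sqrt\lambda+e^{-1}\mathcal E_n$. Also $\mathcal E_j\le C$ for all $j\le N_\lambda$. Iteration gives \eqref{acc}.\qed

\subsection{Proof of Lemma~\ref{lem:esc}}\label{pf:esc}
\emph{Choice of constants.} Set
\[
\gamma=\frac\kappa{8\sigma^2},\qquad\eta_0=\frac{\gamma\kappa}4e^{-4\gamma M},\qquad\alpha=1-e^{-\gamma\kappa/4},\qquad c_2=\min\Bigl\{c_1,\frac{\gamma\kappa}{8\mu}\Bigr\}.
\]
Choose $C_1$ so that a Gaussian variable with variance $\sigma^2$ and mean in $[-\mu-M,\mu+M]$ lies in $[1,2]$ with probability at least $e^{-C_1}$. Choose $C_*$ so that, for every $w\ge1$, a centred Gaussian variable with variance at least $\sigma^2/(4\mu)$ exceeds $(3+1/\mu)w$ with probability at least $e^{-C_*w^2}$. Finally, fix $\rho>0$ with
\begin{equation}\label{rho}
\rho\le\min\Bigl\{\frac18,\frac\kappa{8\mu}\Bigr\},\qquad(3C_1+8\gamma+1)\rho\le\frac{c_2}2,\qquad C_*\rho^2\le\frac{c_2}4.
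\end{equation}
Below, $\lambda$ is small in terms of these constants and $d$; in particular $\rho G^2>2M$. The projections $Y_n=\ip\ell{\theta_n}$ and $\zeta_n=\ip\ell{\xi_n}$ satisfy
\begin{equation}\label{Y}
GY_{n+1}=rGY_n-\ip\ell{\Phi(g(\theta_n)/G)}+\sigma\zeta_{n+1}.
\end{equation}

\emph{Step 1: an almost superharmonic function.} Write $y=\ip\ell x$ and define
\[
F(x)=\min\bigl\{1,\exp\bigl(-\gamma G(y-w)+2\gamma M\one_S(x)\bigr)\bigr\}.
\]
We claim that, on all of $\R^d$,
\begin{equation}\label{super}
QF\le F-\alpha F\one_{\{F<1\}}+e^{-c_2/\lambda}+\one_{\{|x|>\Lambda G\}}.
\end{equation}
Since $QF\le1$, we need only consider $x$ with $F(x)<1$ and $|x|\le\Lambda G$. Then $y>w$, so (E2) and $|\Phi|\le M$ give $-\ip\ell{\Phi(g(x)/G)}\ge\kappa-2M\one_S(x)$. For the chain started at $x$, the Cauchy--Schwarz inequality and (E1) give
\[
\E\bigl[e^{-\gamma\sigma\zeta_1}e^{2\gamma M\one_S(\theta_1)}\bigr]\le e^{\gamma^2\sigma^2}\bigl(1+\eta_0e^{4\gamma M}\bigr)^{1/2}\le e^{\gamma\kappa/4}.
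\]
Together with \eqref{Y}, this yields
\[
QF(x)\le\exp\bigl(-\gamma G(ry-w)+2\gamma M\one_S(x)-\tfrac34\gamma\kappa\bigr)
=F(x)\exp\bigl(\gamma\mu y/G-\tfrac34\gamma\kappa\bigr).
\]
If $y\le\kappa G/(2\mu)$, the last expression is at most $(1-\alpha)F(x)$. Otherwise $ry-w\ge\kappa G/(4\mu)$ by \eqref{rho}, and the middle expression is at most $e^{2\gamma M-\gamma\kappa/(4\mu\lambda)}\le e^{-c_2/\lambda}$. This proves \eqref{super}.

\emph{Step 2: proof of (a).} Integrating \eqref{super} against $\pi^\lambda$ and using \eqref{apriori} gives
\[
\alpha\int_{\{F<1\}}F\,d\pi^\lambda\le2e^{-c_2/\lambda}.
\]
On the slab $J=\{2\rho G\le y\le8\rho G\}$ we have $e^{-8\gamma\rho/\lambda}\le F<1$. Hence $\pi^\lambda(J)\le2\alpha^{-1}e^{(8\gamma\rho-c_2)/\lambda}$.

Now start the chain with $|Y_0|\le\rho G$, and let $N=\lceil3\rho/\lambda\rceil$. While $|Y_n|\le G$, the increment of $GY_n$ in \eqref{Y} has conditional mean of modulus at most $\mu+M$. So, with probability at least $e^{-C_1N}$, the first $N$ increments all lie in $[1,2]$. Along such a path $|Y_n|\le8\rho G\le G$ throughout, and $\theta_N\in J$. By invariance and \eqref{rho},
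\[
\pi^\lambda(|y|\le\rho G)\le e^{C_1N}\pi^\lambda(J)\le2\alpha^{-1}e^{C_1}e^{-c_2/(2\lambda)}e^{-\rho/\lambda}\le e^{-\rho/\lambda}.
\]
This implies \eqref{esc}.

\emph{Step 3: proof of (b).} Now let $N=\lceil\lambda^{-2}\rceil$, $\omega=e^{-C_*w^2}$ and $f_n=\E F(\theta_n)$. Fix $n\ge1$, and let $H$ be the event that $|\theta_j|\le\Lambda G$ for $n\le j<n+N$. By \eqref{apriori}, $\PP(H^c)\le Ne^{-c_2/\lambda}$. Each $\theta_j$ with $j\ge1$ has a density. The additional hypothesis and \eqref{Y} therefore give, almost surely on $H$,
\[
Y_{n+N}\ge-r^N\Lambda G-\frac w\mu+\Gamma,\qquad\Gamma=\sigma\sqrt\lambda\sum_{j=1}^Nr^{N-j}\zeta_{n+j}.
\]
For small $\lambda$ we have $r^N\Lambda G\le1\le w$, and $\Gamma$ has variance $\sigma^2\lambda(1-r^{2N})/(1-r^2)\ge\sigma^2/(4\mu)$. The event $\{\Gamma\ge(3+1/\mu)w\}$ is independent of $\theta_n$ and has probability at least $\omega$. On its intersection with $H$ we have $Y_{n+N}\ge2w$, and so $F(\theta_{n+N})\le e^{-\gamma G+2\gamma M}\le1-\alpha$. Thus
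\[
\E[F(\theta_{n+N});F(\theta_n)=1]\le(1-\alpha\omega)\,\PP(F(\theta_n)=1)+Ne^{-c_2/\lambda}.
\]
On the event $\{F(\theta_n)<1\}$, apply \eqref{super} $N$ times, keeping its negative term only at the first step. This gives
\[
\E[F(\theta_{n+N});F(\theta_n)<1]\le(1-\alpha)\,\E[F(\theta_n);F(\theta_n)<1]+2Ne^{-c_2/\lambda}.
\]
Adding the two bounds, $f_{n+N}\le(1-\alpha\omega)f_n+3Ne^{-c_2/\lambda}$. Consequently
\[
f_n\le\exp\bigl(-\alpha\omega\lfloor(n-1)/N\rfloor\bigr)+\frac{3N}{\alpha\omega}\,e^{-c_2/\lambda}.
\]
For $n\ge\lambda^{-4}/\omega$, the first term is at most $e^{1-\alpha/(2\lambda^2)}$. Moreover $\omega^{-1}\le e^{c_2/(4\lambda)}$ by \eqref{rho}. Hence $f_n\le e^{-c_2/(2\lambda)}$ for small $\lambda$. Since $F\ge e^{-\gamma\rho/\lambda}$ on $\{y\le\rho G\}$, Markov's inequality and \eqref{rho} give
\[
\PP(Y_n\le\rho G)\le e^{(\gamma\rho-c_2/2)/\lambda}\le e^{-\rho/\lambda}.
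\]
This proves (b).\qed

\subsection{Proofs of Theorems~\ref{thm1}, \ref{thm2} and~\ref{thm3}}\label{pf:main}
\emph{Positive statements.} Lemmas~\ref{lem:diss}, \ref{lem:mom} and~\ref{lem:disc} give Theorem~\ref{thm2}(a) and the implication (i)$\Rightarrow$(ii) of Theorem~\ref{thm1}. Letting $n\to\infty$ in \eqref{acc} gives $W_2(\pi^\lambda,\pi_\beta)\le C\sqrt\lambda$, hence (ii)$\Rightarrow$(iii). Lemmas~\ref{lem:mom2} and~\ref{lem:disc} give the first assertion of Theorem~\ref{thm3}.

\medskip
\emph{Construction of the potentials.} Suppose that $\Phi$ is not direction-preserving. Take $\ell,a_1,a_2,\varepsilon,\kappa$ from Lemma~\ref{lem:wedge}, and then $\rho,\eta_0,C_*$ from Lemma~\ref{lem:esc}. Let $\bar a=\max\{|a_1|,|a_2|\}$ and $\eta=\min\{1,\sigma\eta_0/3\}$. Define
\[
G_1=2,\qquad G_{k+1}=G_k^{2p},\qquad\lambda_k=G_k^{-2},\qquad w_k=\rho G_k^{1/p},
\]
\[
\psi_k(x)=\max\bigl\{0,\ \ip{a_1}x-\varepsilon w_k,\ \ip{a_2}x-\varepsilon w_k\bigr\}.
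\]
Let $\widetilde\psi_k$ be the convolution of $\psi_k$ with a smooth probability density supported in the ball of radius $\eta/G_k$ about the origin. Set
\[
u=\frac\mu2|\cdot|^2+\sum_{k\ge1}G_k\psi_k,\qquad\qquad\widetilde u=\frac\mu2|\cdot|^2+\sum_{k\ge1}G_k\widetilde\psi_k.
\]
In either sum, the $k$th term is non-negative, convex and $\bar aG_k$-Lipschitz, and it vanishes on $\{1+|x|<\varepsilon w_k/\bar a\}$. The sums are therefore locally finite, both potentials are $\mu$-strongly convex, and $\widetilde u\in C^\infty$.

If the $k$th term does not vanish near $x$, then $G_k\le C(1+|x|)^p$. Since $\sum_{j\le k}G_j\le2G_k$, both potentials satisfy A3 with exponent $p$. Since $\|\nabla^2\widetilde\psi_k\|\le CG_k/\eta$, the same argument gives
\begin{equation}\label{hess}
\|\nabla^2\widetilde u(x)\|\le C(1+|x|)^{2p}.
\end{equation}

\emph{Verification of (E1) and (E2).} Take $\lambda=\lambda_k$ with $k$ large, so that $G=G_k$ and $w:=w_k\in[1,\rho G]$. Because $w_{k+1}=\rho G_k^2$, all terms with index above $k$ vanish on a neighbourhood of $\{|x|\le\Lambda G\}$. The terms with index below $k$ contribute to $g$ a vector of norm at most
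\begin{equation}\label{lower}
2\bar aG_{k-1}=2\bar aG_k^{1/(2p)}=o(w_k).
\end{equation}

There are three hyperplanes on which two of the affine functions defining $\psi_k$ coincide. Let $S$ be the set of points within distance $\eta/G$ of one of them. A slab of width $2\eta/G$ has probability at most $\eta/\sigma$ under a Gaussian law with covariance $\sigma^2G^{-2}I$. So (E1) holds.

At a point $x\notin S$, the functions $\psi_k$ and $\widetilde\psi_k$ have the same gradient, which is $0$, $a_1$ or $a_2$. If $\ip\ell x>w$, it is not $0$, by Lemma~\ref{lem:wedge}. Where the gradient is $a_i$ and $|x|\le\Lambda G$, \eqref{lower} gives $g(x)/G=a_i+o(1)$, uniformly in $x$ as $k\to\infty$. Continuity of $\Phi$ then gives $\ip\ell{\Phi(g(x)/G)}\le-\kappa$ for large $k$. Thus (E2) holds for both potentials.

\medskip
\emph{Conclusion of Theorems~\ref{thm1} and~\ref{thm3}.} Use $\widetilde u$ with $p=1$. By \eqref{hess} it belongs to the class in (iii), and Lemma~\ref{lem:esc}(a) gives \eqref{esc} at $\lambda_k$ for all large $k$. This proves the last assertion of Theorem~\ref{thm1}, and with it (iii)$\Rightarrow$(i). Since $\widetilde u\ge\frac\mu2|x|^2$, we also have $\|\nabla^2\widetilde u\|=O(\widetilde u)$, which proves the second assertion of Theorem~\ref{thm3}.

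\medskip
\emph{Conclusion of Theorem~\ref{thm2}.} Use $u$. For almost every $x$ with $|x|\le\Lambda G$, the gradient of $\psi_k$ is $a_1$, $a_2$ or $0$. In the first two cases $\ip\ell{\Phi(g(x)/G)}\le-\kappa$, as above. In the third, \eqref{lower} gives $|\Phi(g(x)/G)|\le2M\bar aG_{k-1}/G\le w/G$ for large $k$. Lemma~\ref{lem:esc}(b) therefore applies, and its threshold satisfies
\[
\lambda_k^{-4}e^{C_*w_k^2}=\lambda_k^{-4}\exp\bigl(C_*\rho^2\lambda_k^{-1/p}\bigr)\le\exp\bigl(C\lambda_k^{-1/p}\bigr).
\]
This proves Theorem~\ref{thm2}(b).\qed

\end{document}
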